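# Solving Strictly Feasible Convex Inequalities Exactly, at an Accelerated Rate, by Randomized Projections

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A randomized algorithm is given which solves $m$ convex inequalities in $\mathbb R^n$ exactly, using projections onto the individual constraint sets. If the feasible set contains a ball of radius $r$ whose centre is within $\kappa r$ of the starting point, the expected number of projections onto each set is $O(\kappa\log(2mn)\log(2mn\kappa))$, whereas the classical bound is $\kappa^2$. Examples with two sets show, for large $\kappa$, that deterministic algorithms need order $\kappa^2$ projections when $n\ge\kappa^2$, and that the new bound is optimal up to a power of $\log n$ when $n\ge\kappa^4$.

## 1. INTRODUCTION

An algorithm for the inequalities
$$g^j(x)\le 0,\qquad j=1,\dots,m,$$
may converge rapidly without ever reaching a solution, while one that does reach a solution may be slow. Mayne, Polak and Heunis [1] set out to obtain speed and finite termination together. For smooth functions they added to the Newton step a second step, directed into the feasible set.

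We study how many iterations this combination requires when the sets $C_j=\{x\mid g^j(x)\le0\}$ are closed and convex, not necessarily smooth, and one can project onto each of them. (A projection is the Newton step for the single inequality $\operatorname{dist}(x,C_j)\le0$.) An *iteration* consists of at most one projection onto each set. The difficulty of a problem is measured by $\kappa=R/r$, where the feasible set contains a ball of radius $r$ whose centre is within $R$ of the starting point.

Many finitely convergent methods for convex inequalities are known [2–7]. Their common device is to step beyond a violated constraint. With an overshoot of length $r$, each correction reduces the squared distance to the centre of the ball by at least $r^2$, so $\kappa^2$ corrections suffice [4]. On the other hand, a standard error bound [8] and restarted acceleration [9, 10] reduce the infeasibility by a factor $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ iterations, but need not produce a feasible point.

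The two properties have been combined in special cases. Soheili and Peña [11] solve explicitly given homogeneous linear inequalities in $O(\kappa\sqrt{\log m})$ iterations. Liu and Grimmer [12] obtain accelerated rates for smooth or strongly convex sets, provided an interior point of each set is supplied. Cutting plane methods [13] apply to general sets, but their iteration counts are at least proportional to $n$. For general sets we know of no earlier method that improves on the order $\kappa^2$ without a polynomial dependence on $n$.

We show that a randomized algorithm, which knows neither $r$ nor $R$, finds an exactly feasible point in an expected
$$O\big(\kappa\,\log(2mn)\,\log(2mn\kappa)\big)$$
iterations (Theorem 3). One additional constraint set, which need not have an interior, is also allowed.

For two sets and large $\kappa$, Theorem 4 shows that deterministic algorithms need order $\min\{\kappa^2,n\}$ projections. If $n\ge\kappa^4$, randomized ones need order $\min\{\kappa^2,\kappa\sqrt{\log n}\}$. Thus, for $n=\kappa^4$, randomization lowers the exponent of $\kappa$ from two to one, and no further. The exact power of the logarithm is left open. We assume exact projections and real arithmetic, and we do not treat the nonconvex problems covered by [1].

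The main difficulty is to find an inward step. A projection reveals one normal when applied outside a set, and none when applied inside it. A small example shows how we proceed. Let $C$ be the orthant $\{x\mid x_i\le0,\ i=1,\dots,n\}$ in some unknown orthonormal coordinates. Draw a Gaussian vector $\xi$, and seek the point $X$ nearest the origin for which *both* $X+\xi$ and $X-\xi$ lie in $C$. The answer is $X_i=-|\xi_i|$, which has moved away from all $n$ faces at once. A qualitative reason to expect this in general is the theorem of Ewald, Larman and Rogers [14]: almost no direction is that of a segment in the boundary of a convex body.

Fitting the segment exactly would be too expensive, so we fit it approximately, by solving a penalized problem of condition number $O(\kappa^2)$. Our main estimate shows that this halves, in expectation and up to a negligible error, a quantity which plays the role of the number of nearby faces. After logarithmically many repetitions we hold a point at a known depth inside the set. Each set is then contracted slightly towards its own interior point, and an approximate solution of the contracted problem is an exact solution of the original one.

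Section 2 states the algorithm and §3 analyses it. The examples giving the lower bounds are in §4. Two auxiliary results are proved in the Appendix.

## 2. THE ALGORITHM

Norms are Euclidean, and $B(x,r)$ is the closed ball. For a nonempty closed convex set $C$, we write $P_C$ for the projection and $d_C$ for the distance. The function $\frac12d_C^2$ is convex, and its gradient $x-P_C(x)$ is 1-Lipschitz. The feasible set is
$$F=C_0\cap C_1\cap\dots\cap C_m,$$
where $C_0$ is the additional set (possibly $\mathbb R^n$).

We use Nesterov's accelerated method for minimax problems [9, §2.3]. Let $\varphi=\max_j\varphi_j$ be a finite maximum of convex functions with $L$-Lipschitz gradients. An *$(L,N)$-cycle* for $\varphi$, started at $u_0=\hat u_0$, performs the following for $i=0,\dots,N-1$, with $\alpha_i=2/(i+2)$, and returns $u_N$:
$$
\begin{aligned}
w_i&=(1-\alpha_i)u_i+\alpha_i\hat u_i,\\
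u_{i+1}&=\arg\min_u\Big\{\max_j\big[\varphi_j(w_i)+\langle\nabla\varphi_j(w_i),u-w_i\rangle\big]+\tfrac L2\|u-w_i\|^2\Big\},\\
\hat u_{i+1}&=\hat u_i+(u_{i+1}-w_i)/\alpha_i .
\end{aligned}\tag{1}
$$
The second line is a quadratic program. For a single function it is a gradient step.

For a set $C$, a weight $\mu\in(0,1]$ and vectors $s,\xi$, the penalized problem of fitting a segment is
$$
\Phi(s,\xi)=\min_x G_{s,\xi}(x),\qquad
G_{s,\xi}(x)=\tfrac\mu2\|x-s\|^2+\tfrac12d_C(x+\xi)^2+\tfrac12d_C(x-\xi)^2. \tag{2}
$$
The function $G_{s,\xi}$ is $\mu$-strongly convex. Its gradient is 3-Lipschitz and costs two projections.

**Subprocedure to Determine an Interior Point of $C$**

Data: $c_0\in C$, an integer $K\ge1$, $r_0>0$, $\delta\in(0,1)$.

Parameters:
$$
\mu=\frac1{(32K)^2},\qquad \omega=\frac{\delta\mu}{14n^2},\qquad J=\Big\lceil\log_2\frac{100n}\delta\Big\rceil,\qquad \tau_k=\omega^{3k+2}r_0. \tag{3}
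$$

Step 0: Set $k=0$.

Step 1: Draw, independently, $s$ uniformly from $B(c_k,\omega\tau_k)$ and $\xi$ from $\mathcal N(0,\frac14\tau_k^2I)$. If $\|\xi\|>\tau_k/\omega^2$, set $c_{k+1}=c_k$ and go to Step 4.

Step 2: Starting at $s$, perform $\lceil7\log_2(1/\omega)\rceil$ successive $(3,222K)$-cycles for $G_{s,\xi}$. Call the result $\tilde X$.

Step 3: Set $c_{k+1}=\frac12\big[P_C(\tilde X+\xi)+P_C(\tilde X-\xi)\big]$.

Step 4: Increase $k$ by one. If $k<J$, go to Step 1. Otherwise return $c_J$. □

In the main algorithm, $K$ is a trial value for $2\kappa$.

**Algorithm to Determine a Feasible Point**

Data: $x_0\in C_0$.

Step 0: Compute $d_0=\max_jd_{C_j}(x_0)$. If $d_0=0$, stop. Set $K=2$ and $\delta=1/(8m)$.

Step 1: Set $r_0=d_0/K$. For $j=1,\dots,m$, side by side, apply the subprocedure to $C_j$ with $c_0=P_{C_j}(x_0)$. Call the result $a_j$.

Step 2: Set $\theta=1/(6K)$, $D_0=C_0$, and $D_j=(1-\theta)C_j+\theta a_j$ for $j=1,\dots,m$.

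Step 3: Starting at $x_0$, perform $\lceil\log_2(12K^2d_0/\tau_J)\rceil$ successive $(1,20K)$-cycles for $\max_{0\le j\le m}\frac12d_{D_j}^2$. Let $x$ be the projection of the result onto $C_0$.

Step 4: If $x\in F$, stop. Otherwise double $K$ and go to Step 1. □

For $j\ge1$ we have
$$P_{D_j}(u)=\theta a_j+(1-\theta)P_{C_j}\Big(\frac{u-\theta a_j}{1-\theta}\Big).$$
Hence each application of (1) in Step 3 costs one iteration, as does the test in Step 4. We call one execution of Steps 1–4 a *pass*.

## 3. CONVERGENCE ANALYSIS

Our hypotheses are as follows.

**H1:** The sets $C_0,\dots,C_m$, where $m\ge1$, are closed and convex, and $x_0\in C_0$.

**H2:** There exist $z\in C_0$, $r>0$ and $\kappa\ge1$ such that $B(z,r)\subset C_j$ for $j=1,\dots,m$, and $\|x_0-z\|\le\kappa r$.

Up to and including Theorem 1 we consider a single nonempty closed convex set $C$. We begin with a familiar consequence of convexity.

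**Proposition 1.** Let $B(z,r)\subset C$ and $d_C(x)\le d$. If $t\in[0,1]$ and $tr\ge(1-t)d$, then
$$B\big(x+t(z-x),\ tr-(1-t)d\big)\subset C.$$

*Proof.* The set $C$ contains $(1-t)P_C(x)+tB(z,r)$. This is a ball of radius $tr$ whose centre is within $(1-t)d$ of $x+t(z-x)$. □

Let $\zeta$ denote a standard Gaussian vector in $\mathbb R^n$. Progress will be measured by
$$v(c,\tau)=\tau^{-2}\,\mathbb E\,d_C(c+\tau\zeta)^2. \tag{4}$$
If $C$ is a cone with vertex $c$, this is the statistical dimension [15] of the normal cone at $c$. We need two simple facts:
$$
c\in C\ \Longrightarrow\ v(c,\tau)\le n,\qquad\quad
B(c,\tau)\not\subset C\ \Longrightarrow\ v(c,\tau)>\tfrac1{50}. \tag{5}
$$
The first follows from $d_C(c+\tau\zeta)\le\tau\|\zeta\|$. For the second, separation gives a unit vector $a$ with $\langle a,x-c\rangle\le\tau$ on $C$. Then $d_C(c+\tau\zeta)\ge\tau$ whenever $\langle a,\zeta\rangle\ge2$, and this event has probability greater than $1/50$.

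Let $X=X(s,\xi)$ be the minimizer in (2), and put
$$
y_\pm=P_C(X\pm\xi),\qquad q_\pm=X\pm\xi-y_\pm,\qquad M(s,\xi)=\tfrac12(y_++y_-)\in C .
$$
Step 3 of the subprocedure approximates $M(s,\xi)$. The optimality condition for (2) is
$$\mu(s-X)=q_++q_-. \tag{6}$$
Since $G_{s,\xi}(x)$ is jointly convex in $(x,s,\xi)$, the finite nonnegative function $\Phi$ is convex, and hence continuous. In particular,
$$\Delta(s,\xi,h)=\Phi(s,\xi+h)+\Phi(s,\xi-h)-2\Phi(s,\xi)\ge0 .$$

Part (b) of the next result is the central inequality. It says that if a small displacement takes the midpoint $M$ out of $C$, then $\Phi$ has a large second difference at a nearby value of $s$.

**Proposition 2.**

(a) For each $\xi$, the map $M(\cdot,\xi)$ is nonexpansive and is the gradient of a convex function.

(b) Given $s,\xi,h$, let $M=M(s,\xi)$ and $b=M+h-P_C(M+h)$. Then
$$d_C(M+h)^2=\|b\|^2\le\Delta(s+b/\mu,\ \xi,\ h). \tag{7}$$

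*Proof.* (a) The function $\Phi(\cdot,\xi)$ is a Moreau envelope, with gradient $\mu(s-X)$. Since $M=X-\frac12(q_++q_-)$, equation (6) gives
$$s-M=\big(\tfrac1\mu+\tfrac12\big)(q_++q_-)=\big(\tfrac1\mu+\tfrac12\big)\nabla_s\Phi(s,\xi). \tag{8}$$
Thus $M(\cdot,\xi)$ is a gradient.

Let a bar denote the difference between the values of a quantity at two choices of $s$, with $\xi$ fixed. Then $\bar y_++\bar q_+=\bar y_-+\bar q_-$. Also $\langle\bar q_\pm,\bar y_\pm\rangle\ge0$, because $q_\pm$ is normal to $C$ at $y_\pm$. Therefore
$$
\langle\bar q_++\bar q_-,\ \bar y_++\bar y_-\rangle=2\langle\bar q_+,\bar y_+\rangle+2\langle\bar q_-,\bar y_-\rangle+\|\bar q_+-\bar q_-\|^2\ge0 .
$$
By (8), $\langle\bar s,\bar M\rangle\ge\|\bar M\|^2$. So the map is nonexpansive and monotone, which proves (a).

(b) Let $w=P_C(M+h)$, so that $b$ is normal to $C$ at $w$. Let $q$ be normal to $C$ at a point $y\in C$. For every $u$ we claim that
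$$\tfrac12d_C(y+q+u)^2\ge\tfrac12\|q\|^2+\langle q,u\rangle, \tag{9}$$
$$\tfrac12d_C(y+q+u)^2\ge\tfrac12\|q\|^2+\langle q+b,u\rangle+\langle b,y-w\rangle-\tfrac12\|b\|^2. \tag{10}$$
Here (9) is the gradient inequality at $y+q$. For (10), let $p=P_C(y+q+u)$. The left side is at least
$$\langle q+b,\ y+q+u-p\rangle-\tfrac12\|q+b\|^2 .$$
Substituting $\langle q,y-p\rangle\ge0$ and $\langle b,y-p\rangle\ge\langle b,y-w\rangle$ gives (10).

Put $s'=s+b/\mu$. By (6),
$$\tfrac\mu2\|X+u-s'\|^2\ge\tfrac\mu2\|X-s'\|^2-\langle q_++q_-+b,u\rangle. \tag{11}$$
We bound the three terms of $G_{s',\xi+h}(X+u)$ by (11), by (10) at $(y_+,q_+)$ with displacement $u+h$, and by (9) at $(y_-,q_-)$ with displacement $u-h$. The terms in $u$ cancel, so
$$
\Phi(s',\xi+h)\ge G_{s',\xi}(X)+\langle q_+-q_-,h\rangle+\langle b,\ y_++h-w\rangle-\tfrac12\|b\|^2 .
$$
For $G_{s',\xi-h}(X+u)$ we use instead (9) at $(y_+,q_+)$ and (10) at $(y_-,q_-)$. This gives
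$$
\Phi(s',\xi-h)\ge G_{s',\xi}(X)-\langle q_+-q_-,h\rangle+\langle b,\ y_-+h-w\rangle-\tfrac12\|b\|^2 .
$$
Add these inequalities, and use $G_{s',\xi}(X)\ge\Phi(s',\xi)$ and $M+h-w=b$. The result is $\Delta(s',\xi,h)\ge2\|b\|^2-\|b\|^2$. □

The second differences of $\Phi$ will be small on average because $\Phi$ itself is small. This is where the interior ball is used.

**Proposition 3.** Let $c\in C$, $B(z,r)\subset C$ and $\|c-z\|\le2Kr$. Then, for all $s$ and all $\tau>0$,
$$\mathbb E\,\Phi(s,\tau\zeta)\le\mu\|s-c\|^2+32\mu K^2\tau^2\,v(c,\tau)+12n^2\tau^4/r^2. \tag{12}$$

*Proof.* Suppose that $\|\xi\|\le r/2$. Put $d=\max_\pm d_C(c\pm\xi)$, $t=d/(d+r/2)$ and $x=c+t(z-c)$. Proposition 1, applied to the points $c\pm\xi$ and the balls $B(z\pm\xi,r/2)$, gives $x\pm\xi\in C$. Since $\|x-c\|\le4Kd$,
$$\Phi(s,\xi)\le G_{s,\xi}(x)\le\mu\|s-c\|^2+16\mu K^2d^2 .$$
If $\|\xi\|>r/2$, we use instead $\Phi(s,\xi)\le G_{s,\xi}(c)\le\frac\mu2\|s-c\|^2+\|\xi\|^2$. In both cases
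$$\Phi(s,\xi)\le\mu\|s-c\|^2+16\mu K^2\big[d_C(c+\xi)^2+d_C(c-\xi)^2\big]+4\|\xi\|^4/r^2 .$$
Now set $\xi=\tau\zeta$ and use $\mathbb E\|\zeta\|^4=n(n+2)\le3n^2$. □

We wish to average (7), but the shift $b/\mu$ depends on $s$. Proposition A1 of the Appendix shows that this shift cannot compress volume, which is all that is required.

**Proposition 4.** Assume the hypotheses of Proposition 3, and let $\rho>0$ and $0<\sigma\le\tau/2$. Let $s$ be uniform on $B(c,\rho)$, and let $\xi\sim\mathcal N(0,\frac14\tau^2I)$ be independent of $s$. Then
$$
\mathbb E\,v(M(s,\xi),\sigma)\le256\mu K^2\,v(c,\tau)+\frac{32\mu\rho^2}{\tau^2}+\frac{96n^2\tau^2}{r^2}+\frac{12n^4\sigma^2}{\mu^2\rho^2}. \tag{13}
$$

*Proof.* Let $h\sim\mathcal N(0,\sigma^2I)$ be independent of $(s,\xi)$, and define $b$ as in Proposition 2. The left side of (13) equals $\sigma^{-2}\mathbb E\|b\|^2$. Since $M\in C$, we have $\|b\|\le\|h\|$. Put $H=\mu\rho/(2n)$. Then
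$$\mathbb E\big[\|b\|^2;\ \|h\|>H\big]\le\frac{\mathbb E\|h\|^4}{H^2}\le\frac{12n^4\sigma^4}{\mu^2\rho^2}. \tag{14}$$

Next fix $\xi$ and $h$ with $\|h\|\le H$, and consider
$$T(s)=s+b/\mu=s+A(M(s,\xi)),\qquad A(y)=\mu^{-1}\big(y+h-P_C(y+h)\big).$$
Both $A$ and $M(\cdot,\xi)$ are continuous gradients of convex functions. Moreover, $T$ maps the open ball of radius $\rho$ about $c$ into the concentric open ball $U$ of radius $(1+\frac1{2n})\rho$. Apply (7), and then Proposition A1 to the function $\Delta(\cdot,\xi,h)\mathbf 1_U$, which is nonnegative and lower semicontinuous. We obtain
$$\int_{B(c,\rho)}\|b\|^2\,ds\le\int_{B(c,\rho)}\Delta(T(s),\xi,h)\,ds\le\int_U\Delta(s',\xi,h)\,ds' .$$
The volumes of the two balls have ratio $(1+\frac1{2n})^n\le2$. Since $\Delta\ge0$, it follows that
$$\mathbb E\big[\|b\|^2;\ \|h\|\le H\big]\le2\,\mathbb E\,\Delta(s',\xi,h), \tag{15}$$
where $s'$ is uniform on $U$ and independent of $(\xi,h)$.

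Fix $s'$, and put $\eta=\tau/2$ and $\psi(t)=\mathbb E\,\Phi(s',t\zeta)$. The function $\psi$ is convex and nonnegative. Each of $\xi\pm h$ is distributed as $\eta'\zeta$, where $\eta'=(\eta^2+\sigma^2)^{1/2}\in[\eta,2\eta]$. Hence
$$
\mathbb E_{\xi,h}\,\Delta(s',\xi,h)=2\big[\psi(\eta')-\psi(\eta)\big]
\le2\,\frac{\eta'-\eta}{\eta}\,\psi(2\eta)\le\frac{4\sigma^2}{\tau^2}\,\psi(\tau). \tag{16}
$$
Bound $\psi(\tau)$ by (12), with $\|s'-c\|\le2\rho$. Then (14)–(16) yield (13). □

We can now establish the properties of the subprocedure.

**Theorem 1.** The subprocedure uses $O\big(K\log(2n/\delta)\log(2nK/\delta)\big)$ projections. Suppose that $B(z,r)\subset C$, $r\ge r_0$ and $\|c_0-z\|\le Kr$. Then $\|c_J-z\|\le2Kr$ always, and $B(c_J,\tau_J)\subset C$ with probability at least $1-\delta$.

*Proof.* There are $J$ stages, each using $O(K\log(1/\omega))$ projections. This gives the count. Every $c_k$ lies in $C$, by convexity.

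*Accuracy.* Consider a stage in which $\|\xi\|\le\tau_k/\omega^2$. From
$$\tfrac\mu2\|X-s\|^2\le G_{s,\xi}(c_k)\le\tfrac\mu2\omega^2\tau_k^2+\|\xi\|^2$$
we get $\|X-s\|\le\omega\tau_k+46K\tau_k/\omega^2\le\tau_k/\omega^3$. By Proposition A2 and strong convexity, a $(3,N)$-cycle multiplies the squared distance to $X$ by at most $12/(\mu N^2)$. For $N=222K$ this factor is at most $1/4$. Hence
$$\|c_{k+1}-M(s,\xi)\|\le\|\tilde X-X\|\le\omega^4\tau_k=\omega\tau_{k+1}. \tag{17}$$

*Distance to $z$.* In such a stage $\|\xi\|\le r_0\le r$, so $z\pm\xi\in C$ and $M(z,\xi)=z$. By Proposition 2(a) and (17),
$$\|c_{k+1}-z\|\le\|s-z\|+\omega\tau_{k+1}\le\|c_k-z\|+2\omega\tau_k .$$
In the other stages $c_{k+1}=c_k$. Since $\sum_k2\omega\tau_k\le r_0\le Kr$, we have $\|c_k-z\|\le2Kr$ for all $k$.

*Depth.* Put $v_k=v(c_k,\tau_k)$, and condition on $c_k$. Apply Proposition 4 with $\tau=\tau_k$, $\rho=\omega\tau_k$ and $\sigma=\tau_{k+1}=\omega^3\tau_k$. Since $\tau_k\le\omega^2r$ and $n^2\omega\le\mu/14$,
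$$
\mathbb E\,v(M(s,\xi),\tau_{k+1})\le\tfrac14v_k+32\mu\omega^2+96n^2\omega^4+\frac{12n^4\omega^4}{\mu^2}\le\tfrac14v_k+\tfrac12\omega^2 .
$$
When $\|\xi\|\le\tau_k/\omega^2$, inequality (17) gives $v_{k+1}\le2v(M(s,\xi),\tau_{k+1})+2\omega^2$. The opposite event has probability at most $n\omega^4/4$, by Markov's inequality, and on it $v_{k+1}\le n$. Therefore
$$\mathbb E[v_{k+1}\mid c_k]\le\tfrac12v_k+4\omega^2 .$$
It follows that $\mathbb E\,v_J\le n2^{-J}+8\omega^2\le\delta/50$. By (5) and Markov's inequality, the probability that $B(c_J,\tau_J)\not\subset C$ is at most $\delta$. □

The depth $\tau_J$ is small, but only its logarithm enters the cost of Step 3 of the main algorithm.

**Theorem 2.** Assume H1 and H2. Every pass takes $O\big(K\log(2mn)\log(2mnK)\big)$ iterations. If $K\ge2\kappa$, then with probability at least $7/8$ the pass produces a point $x\in F$ with $\|x-x_0\|\le4\kappa d_0$.

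*Proof.* The count follows from Theorem 1 with $\delta=1/(8m)$, and from
$$\log_2(12K^2d_0/\tau_J)=\log_2(12K^3)+(3J+2)\log_2(1/\omega).$$

*Choice of the ball.* Let $K\ge2\kappa$. Since $z\in F$, we have $d_0\le\kappa r$. If $r>d_0$, apply Proposition 1 with $t=2d_0/(r+d_0)$. It shows that the ball of radius $d_0$ about $x_0+t(z-x_0)$ lies in $C_1,\dots,C_m$. The centre of this ball belongs to $C_0$ and is within $2\kappa d_0$ of $x_0$. Changing to this ball if necessary, we may suppose that
$$r_0\le r\le d_0,\qquad\|x_0-z\|\le2\kappa r\le Kr. \tag{18}$$

*The contracted sets.* Since $\|P_{C_j}(x_0)-z\|\le Kr$, Theorem 1 applies to each $C_j$ with $j\ge1$. With probability at least $1-m\delta=7/8$ we have $B(a_j,\tau_J)\subset C_j$ and $\|a_j-z\|\le2Kr$ for all these $j$. Assume that this event occurs. Then
$$D_j+B(0,\theta\tau_J)\subset C_j,\qquad B(z,r/2)\subset D_j\qquad(j=1,\dots,m). \tag{19}$$
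The first inclusion follows from convexity. For the second, $D_j$ contains the ball of radius $(1-\theta)r\ge5r/6$ about $z+\theta(a_j-z)$, and this centre is within $r/3$ of $z$.

*An error bound.* Let $D=\bigcap_{j=0}^mD_j$ and $\varepsilon(u)=\max_{0\le j\le m}d_{D_j}(u)$. Suppose that $\|u-z\|\le Kr$, and put $p=P_{C_0}(u)$. Then $\|p-z\|\le Kr$ and $d_{D_j}(p)\le2\varepsilon(u)$ for all $j$. By Proposition 1, $p+t(z-p)\in D$ for
$$t=\frac{2\varepsilon(u)}{2\varepsilon(u)+r/2}\le\frac{4\varepsilon(u)}r .$$
Consequently
$$d_D(u)\le\varepsilon(u)+4K\varepsilon(u)\le5K\varepsilon(u). \tag{20}$$

*The cycles.* Step 3 minimizes $\frac12\varepsilon(\cdot)^2$, whose set of minimizers is $D$. By Proposition A2 with the minimizer $z$, no cycle increases the distance to $z$. Thus (20) holds at the start $u$ of every cycle. By Proposition A2 with the minimizer $P_D(u)$, the result $u^+$ of that cycle satisfies
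$$\varepsilon(u^+)\le\frac{2d_D(u)}{20K+1}\le\tfrac12\varepsilon(u).$$
Initially $\varepsilon(x_0)\le\|x_0-z\|\le Kd_0$. The final point $u$ therefore has $\varepsilon(u)\le\tau_J/(12K)=\theta\tau_J/2$.

Hence $x=P_{C_0}(u)$ is within $\theta\tau_J$ of every $D_j$, and $x\in F$ by (19). Finally $\|x-z\|\le\|x_0-z\|$, so (18) gives $\|x-x_0\|\le4\kappa d_0$. □

Our main result follows.

**Theorem 3.** Under H1 and H2, the algorithm stops at a point of $F$ with probability one. The expected number of iterations is at most
$$c\,\kappa\,\log(2mn)\,\log(2mn\kappa),$$
where $c$ is an absolute constant.

*Proof.* The algorithm can stop only at a point of $F$. Let $K^*$ be the least power of two with $K^*\ge2\kappa$, so that $K^*<4\kappa$. Put $W=K^*\log(2mn)\log(2mnK^*)$.

The passes with $K<K^*$ take $O(W)$ iterations in all. Each pass uses fresh random vectors. By Theorem 2, the pass with $K=2^iK^*$ is therefore reached with probability at most $8^{-i}$, and it takes $O(2^i(1+i)W)$ iterations. Summing over $i\ge0$ completes the proof. □

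## 4. WORST-CASE EXAMPLES

We now show that the random choices cannot be dispensed with, and that the exponent of $\kappa$ in Theorem 3 cannot be lowered. The examples follow the familiar plan of hiding a chain of coordinates [13, 16].

Take $m=2$, $C_0=\mathbb R^n$ and $x_0=0$. A *method* may project any points of $\mathbb R^n$ onto $C_1$ or $C_2$, may compute without restriction, and finally names a point. It may know $\kappa$ and $r$, but has no other access to the sets.

Let $p,\ell$ be positive integers with $N=p\ell\le n$, and let $e_1,\dots,e_N$ be orthonormal. Put
$$\beta=\frac1{4\sqrt\ell},\qquad\gamma=\frac{2^{-p}}{4\ell},$$
and define $y_0(x)=1$ and, for $1\le i\le N$,
$$y_i(x)=\langle e_i,x\rangle,\qquad\lambda_i(x)=\max\{0,\ y_{i-1}(x)-y_i(x)-\gamma\}.$$
For $j=1,2$, let $C_j$ consist of the points of $B(0,2\sqrt N)$ which satisfy the convex inequalities
$$
\Bigg(\sum_{\substack{a\ell<i\le(a+1)\ell\\ i\equiv j\ (\mathrm{mod}\ 2)}}\lambda_i(x)^2\Bigg)^{1/2}\le\beta\big(y_{a\ell}(x)+\gamma\big),\qquad a=0,\dots,p-1. \tag{21}
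$$

For $1\le k\le N$ with $k\equiv j\pmod 2$, define $C_j^k$ in the same way, but keep only the inequalities with $a\ell\le k$ and only the terms with $i\le k$. This closed convex set contains $C_j$ and depends only on $e_1,\dots,e_k$.

**Proposition 5.**

(a) H2 holds for every $\kappa\ge8\ell\sqrt p$, with $r=\beta/2$.

(b) Every $x\in F$ has $y_N(x)\ge\gamma$.

(c) If $x\in C_j^k$ and $|y_i(x)|\le\gamma/2$ for all $i>k$, then $x\in C_j$.

*Proof.* (a) Let $z=\sum_ie_i$, so that $\|z\|/r=8\ell\sqrt p$. Let $x\in B(z,r)$, and write $y_i(x)=1+w_i$. Then $\|x\|\le2\sqrt N$ and $\lambda_i^2\le2(w_{i-1}^2+w_i^2)$. Indices $i$ of the same parity involve disjoint pairs of coordinates. So the left side of (21) is at most $\sqrt2\,r=\beta/\sqrt2$. The right side is at least $\beta(1-r)\ge7\beta/8$.

(b) By (21) we have $y_{a\ell}+\gamma\ge0$. Using (21) for both values of $j$, and the Cauchy–Schwarz inequality,
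$$
y_{a\ell}-y_{(a+1)\ell}\le\ell\gamma+\sqrt{2\ell}\,\beta\,(y_{a\ell}+\gamma)\le\ell\gamma+\tfrac12(y_{a\ell}+\gamma).
$$
Thus $y_{(a+1)\ell}\ge\frac12y_{a\ell}-(\ell+\frac12)\gamma$. Iterating gives $y_N\ge2^{-p}-(2\ell+1)\gamma=(2\ell-1)\gamma$.

(c) If $i>k$ and $i\equiv j\pmod 2$, then $i-1>k$, so $\lambda_i(x)=0$. Hence all the omitted terms vanish at $x$. Each omitted inequality has $a\ell>k$, so its left side is zero and its right side is positive. □

**Theorem 4.** There are absolute constants $c'>0$ and $\kappa_0$ such that the following hold for $\kappa\ge\kappa_0$, for problems with $m=2$ and $C_0=\mathbb R^n$ which satisfy H1 and H2.

(a) If $n\ge2$, a deterministic method which solves every such problem uses at least $c'\min\{\kappa^2,n\}$ projections on one of them.

(b) Let $n\ge\kappa^4$. If a randomized method uses at most $T$ projections and solves each such problem with probability at least $1/2$, then $T\ge c'\min\{\kappa^2,\kappa\sqrt{\log n}\}$.

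*Proof.* Consider a method using at most $T<N/2$ projections. We simulate it as follows. If its $t$-th request concerns $C_j$, choose $k_t\in\{2t-1,2t\}$ with $k_t\equiv j\pmod 2$, and return the projection $w^t$ onto $C_j^{k_t}$. Let $\hat x$ be the point finally named. Suppose that
$$
\begin{gathered}
|y_i(w^t)|\le\gamma/2\quad\text{for all }t\text{ and all }i>k_t,\\
\text{and either }\ \|\hat x\|>2\sqrt N\ \text{ or }\ |y_N(\hat x)|\le\gamma/2 .
\end{gathered}\tag{22}
$$
By Proposition 5(c), $w^t\in C_j\subset C_j^{k_t}$, so $w^t$ is also the projection onto $C_j$. The simulated run is therefore the true run. By Proposition 5(b), $\hat x\notin F$. It remains to arrange (22).

(a) Take $\ell=1$ and $p=N=\min\{\lfloor\kappa^2/64\rfloor,\lfloor n/2\rfloor\}$. Choose each $e_i$ only when it is first needed, orthogonal to the earlier $e$'s and to all answers already returned. At the end choose the remaining vectors in the same way, and orthogonal to $\hat x$ as well. These include $e_N$, since $2T<N$. Each choice is subject to at most $N+T<n$ linear conditions, so it can be made. Then (22) holds. Hence a method which always succeeds needs at least $N/2$ projections.

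(b) Take
$$p=\min\Big\{\Big\lfloor\frac{\kappa^2}{64}\Big\rfloor,\Big\lfloor\frac{\log_2n}{16}\Big\rfloor\Big\},\qquad\ell=\Big\lfloor\frac{\kappa}{8\sqrt p}\Big\rfloor .$$
For $\kappa\ge16$ both are positive, and $\kappa\sqrt p/16\le N\le\kappa^2/64$. Fix the method's random choices, and let $e_1,\dots,e_N$ be a uniformly random orthonormal frame.

For $i\ge2t$, the event $\{k_t<i\}$, and the vector $w^t$ on that event, are determined by $e_1,\dots,e_{i-1}$. Similarly $\hat x$ is determined by $e_1,\dots,e_{N-1}$. Given its predecessors, $e_i$ is uniform on the unit sphere of a subspace of dimension $d\ge n/2$. For such a vector and a fixed $w$, the standard bound for spherical caps is
$$\Pr\big(|\langle e_i,w\rangle|>\alpha\|w\|\big)\le2\exp(-d\alpha^2/2).$$
Condition (22) involves at most $N^2$ inner products with vectors of norm at most $2\sqrt N$. It therefore fails with probability at most $2N^2\exp\big(-n\gamma^2/(64N)\big)$. Now $N^2\le n$, and
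$$64N/\gamma^2=1024\,p\ell^3\,4^p\le2\kappa^3\,4^p\le2n^{7/8}.$$
So (22) fails with probability at most $2n\exp(-n^{1/8}/2)$, which is less than $1/2$ if $\kappa_0$ is large.

Averaging over the method's random choices, we find a frame on which it succeeds with probability less than $1/2$. Hence the method in (b) must have $T\ge N/2\ge\kappa\sqrt p/32$. □

A method which stops only at feasible points can be cut off at twice its largest expected number of projections. Thus (b) also bounds that expectation from below, with $c'/2$ in place of $c'$. For two sets, large $\kappa$ and $n\ge\kappa^4$, the bound of Theorem 3 is therefore optimal up to a power of $\log n$, and its dependence on $n$ cannot be removed altogether.

## REFERENCES

1. D. Q. Mayne, E. Polak and A. J. Heunis, "Solving Nonlinear Inequalities in a Finite Number of Iterations", Memorandum UCB/ERL M79/12, University of California, Berkeley, 1979.
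2. M. Fukushima, "A Finitely Convergent Algorithm for Convex Inequalities", IEEE Trans. Automatic Control, Vol. 27, pp. 1126–1127, 1982.
3. A. R. De Pierro and A. N. Iusem, "A Finitely Convergent 'Row-Action' Method for the Convex Feasibility Problem", Appl. Math. Optim., Vol. 17, pp. 225–235, 1988.
4. B. T. Polyak, "Random Algorithms for Solving Convex Inequalities", in Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, pp. 409–422, 2001.
5. V. I. Kolobov, S. Reich and R. Zalas, "Finitely Convergent Deterministic and Stochastic Iterative Methods for Solving Convex Feasibility Problems", arXiv:1905.05660.
6. R. Behling, Y. Bello-Cruz, A. N. Iusem, D. Liu and L.-R. Santos, "A Finitely Convergent Circumcenter Method for the Convex Feasibility Problem", SIAM J. Optim., Vol. 34, pp. 2535–2556, 2024.
7. H. H. Bauschke and T. T. Tung, "Finite Convergence of a Generalized Perceptron Algorithm", arXiv:2604.22265.
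8. L. G. Gubin, B. T. Polyak and E. V. Raik, "The Method of Projections for Finding the Common Point of Convex Sets", USSR Comput. Math. Math. Phys., Vol. 7, No. 6, pp. 1–24, 1967.
9. Yu. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.
10. I. Necoara, Yu. Nesterov and F. Glineur, "Linear Convergence of First Order Methods for Non-Strongly Convex Optimization", Math. Programming, Vol. 175, pp. 69–107, 2019.
11. N. Soheili and J. Peña, "A Smooth Perceptron Algorithm", SIAM J. Optim., Vol. 22, pp. 728–737, 2012.
12. N. Liu and B. Grimmer, "Gauges and Accelerated Optimization over Smooth and/or Strongly Convex Sets", arXiv:2303.05037.
13. A. S. Nemirovsky and D. B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.
14. G. Ewald, D. G. Larman and C. A. Rogers, "The Directions of the Line Segments and of the r-Dimensional Balls on the Boundary of a Convex Body in Euclidean Space", Mathematika, Vol. 17, pp. 1–20, 1970.
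15. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, "Living on the Edge: Phase Transitions in Convex Programs with Random Data", Information and Inference, Vol. 3, pp. 224–294, 2014.
16. B. Woodworth and N. Srebro, "Tight Complexity Bounds for Optimizing Composite Objectives", Advances in Neural Information Processing Systems, Vol. 29, 2016.
17. R. J. McCann, "A Convexity Principle for Interacting Gases", Advances in Mathematics, Vol. 128, pp. 153–179, 1997.

## APPENDIX

The first result uses a Jacobian argument of the kind familiar from optimal transport [17].

**Proposition A1.** Let $A,M:\mathbb R^n\to\mathbb R^n$ be gradients of continuously differentiable convex functions, and let $T(s)=s+A(M(s))$. For every lower semicontinuous $f\ge0$,
$$\int f(T(s))\,ds\le\int f(s)\,ds .$$

*Proof.* Let $\chi_\epsilon$ be a smooth probability density supported in $B(0,\epsilon)$. Put
$$A_\epsilon=A*\chi_\epsilon,\qquad M_\epsilon=M*\chi_\epsilon+\epsilon I,\qquad T_\epsilon=I+A_\epsilon\circ M_\epsilon .$$
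The maps $A_\epsilon$ and $M_\epsilon$ are smooth gradients of convex functions, and the second function is strongly convex.

The Jacobian matrix of $T_\epsilon$ has the form $I+QS$, with $Q$ symmetric positive semidefinite and $S$ symmetric positive definite. It is similar to $I+S^{1/2}QS^{1/2}$, so its determinant is at least one.

The map $T_\epsilon$ is also injective. Indeed, suppose that $T_\epsilon(s)=T_\epsilon(s')$ with $s\ne s'$, and put $y=M_\epsilon(s)$, $y'=M_\epsilon(s')$. Then
$$0<\langle s-s',\,y-y'\rangle=-\langle A_\epsilon(y)-A_\epsilon(y'),\,y-y'\rangle\le0,$$
which is impossible.

The change of variables formula now gives $\int f\circ T_\epsilon\le\int f$. As $\epsilon\to0$, the maps $A_\epsilon$ and $M_\epsilon$ converge locally uniformly, so $T_\epsilon\to T$ pointwise. Lower semicontinuity and Fatou's lemma complete the proof. □

The second result is standard [9]. A proof is included because we also need the bound on the distance.

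**Proposition A2.** If $u^*$ is any minimizer of $\varphi$, the result of the cycle (1) satisfies
$$\varphi(u_N)-\varphi(u^*)\le\frac{2L\|u_0-u^*\|^2}{(N+1)^2},\qquad\|u_N-u^*\|\le\|u_0-u^*\| .$$

*Proof.* The function minimized in (1) is $L$-strongly convex and lies between $\varphi$ and $\varphi+\frac L2\|\cdot-w_i\|^2$. Hence, for every $u$,
$$\varphi(u_{i+1})\le\varphi(u)+\tfrac L2\|u-w_i\|^2-\tfrac L2\|u-u_{i+1}\|^2 .$$
Take $u=(1-\alpha_i)u_i+\alpha_iu^*$, and note that $u_{i+1}=(1-\alpha_i)u_i+\alpha_i\hat u_{i+1}$. Writing $E_i=\varphi(u_i)-\varphi(u^*)\ge0$, we obtain
$$\frac{E_{i+1}}{\alpha_i^2}+\tfrac L2\|\hat u_{i+1}-u^*\|^2\le\frac{1-\alpha_i}{\alpha_i^2}E_i+\tfrac L2\|\hat u_i-u^*\|^2 .$$
We have $\alpha_0=1$, and $(1-\alpha_i)/\alpha_i^2\le1/\alpha_{i-1}^2$ for $i\ge1$. So the left side is at most $\frac L2\|u_0-u^*\|^2$ for every $i$. Taking $i=N-1$ gives the first assertion. The second follows because $u_N$ is a convex combination of $\hat u_1,\dots,\hat u_N$. □
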